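# When Do Cross-World Restrictions Tighten Instrumental Variable Bounds? A Complete Characterization for a Binary Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines which assumptions about compliance behavior can tighten the sharp bounds for the average treatment effect (ATE). The treatment is binary, the instrument has finitely many values, and the assumption is an arbitrary closed restriction on the distribution of the principal strata. Two kinds of assumption are known to leave the bounds unchanged: generalized monotonicity and, with two arms, a lower bound on the cross-world correlation between the potential treatments. We prove that there are no others, apart from assumptions that exclude nothing once duplicate arms are merged. The result holds whenever both treatments occur in every arm and the outcome can take enough values, as a bounded continuous outcome can. In particular, with three or more arms and distinct uptake rates, every restriction implies generalized monotonicity, excludes nothing, or strictly tightens the bounds for some data compatible with it. Caps on defiers and average monotonicity therefore have identifying power that monotonicity itself lacks. Three outcome values suffice to classify restrictions that only rule out strata. We also give the corresponding characterization for the joint distribution of the potential outcomes. In a three-arm example with a binary outcome, nonnegativity of a single cross-world correlation identifies the sign of the ATE.

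## 1. Introduction

An instrumental variable (IV) usually bounds the ATE without identifying it (Manski, 1990; Balke and Pearl, 1997). Researchers often add assumptions on how treatment receipt responds to the instrument. These assumptions concern the joint distribution of the potential treatments, which is never observed, so it is important to know what they can contribute.

The best-known assumption contributes nothing to the ATE bounds. When the monotonicity condition of Imbens and Angrist (1994) is compatible with the data, it leaves the bounds unchanged. Tian et al. (2026) recently placed this fact on a continuum. With a binary instrument, treatment and outcome, they index compliance behavior by the correlation $\rho$ between the two potential treatments and show that the identified sets grow with $\rho$. An upper bound on $\rho$ can thus tighten the ATE bounds, whereas a lower bound cannot. Monotonicity is the most extreme lower bound.

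Here we ask which restrictions, among all restrictions on compliance behavior, share this lack of identifying power. We allow any number $K$ of arms and obtain three results.

First, we give a necessary and sufficient condition (Theorem 1). After duplicate arms are merged, a restriction without identifying power must be generalized monotonicity or a strengthening of it, a lower bound on $\rho$ in a two-arm design, or no restriction at all. The theorem holds separately at every first stage. It does not require the restriction to be linear or convex.

Second, we show that the ordering found by Tian et al. is special to two arms. With three or more arms, every distribution of the strata is the unique one attaining the upper ATE bound for some data, and the bound falls at least linearly as one moves away from it (Theorem 2). As a result, relaxations of monotonicity can tighten the bounds in multi-arm designs, although lower bounds on $\rho$ never do so with two arms.

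Third, we treat two related questions. Theorem 3 classifies the restrictions that rule out strata, using at most three outcome values. Theorem 4 shows that both nontrivial exceptions disappear when the target is the joint distribution of the potential outcomes.

Three lines of earlier work are closest to ours. The first proves that particular assumptions have no identifying power for the ATE (Balke and Pearl, 1997; Heckman and Vytlacil, 2001; Kitagawa, 2021). The most general such result is that of Bai et al. (2026a). They introduce generalized monotonicity, also for multivalued treatments, prove that it is sufficient, and show by examples that other assumptions can have power. Kolesár et al. (2026) give sufficient conditions of the same kind for policy counterfactuals. Kamat (2019) shows that monotonicity does have power for the joint distribution in the binary model.

The second line computes identified sets, either without compliance restrictions (Richardson and Robins, 2014; Song et al., 2024) or as functions of the defier share in two-arm designs (Richardson and Robins, 2010; Noack, 2021; Tian et al., 2026). The third measures the identifying power of a given assumption. Bai et al. (2026b) reduce this task to finitely many linear programs for a specified polyhedral model with finite supports. To our knowledge, no earlier result identifies the whole class of compliance assumptions without identifying power. The sufficiency half of Theorem 1 largely collects known facts, and the necessity half is our contribution.

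Section 2 sets out the model, Section 3 states the results, Section 4 applies them, and Section 5 discusses their scope. The Supplementary Material contains the proofs.

## 2. Setup

Let $Z\in\mathcal Z=\{1,\dots,K\}$ be the assignment, $T\in\{0,1\}$ the treatment received, and $Y\in\mathcal Y$ the outcome. The set $\mathcal Y\subseteq[0,1]$ is closed and contains $0$ and $1$. With potential treatments $T(z)$ and potential outcomes $Y(t,z)$, we observe $T=T(Z)$ and $Y=Y(T,Z)$. The vector $\lambda$ with entries $\lambda_z=\Pr(T=1\mid Z=z)$ is the *first stage*.

**Assumption 1 (Exclusion Restriction).** $Y(t,z)=Y(t)$ for all $t$ and $z$.

**Assumption 2 (Random Assignment).** $Z$ is independent of $\{T(1),\dots,T(K),Y(0),Y(1)\}$, and every arm has positive probability.

**Assumption 3 (Both Treatments in Every Arm).** $0<\lambda_z<1$ for all $z$.

Assumption 3 is the condition under which all the correlations $\rho_{zz'}=\operatorname{Corr}(T(z),T(z'))$ are defined. We maintain these assumptions throughout, except that Proposition 1 relaxes the third.

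An individual's *principal stratum* is the set $S=\{z:T(z)=1\}$. Never-takers have $S=\emptyset$, and always-takers have $S=\mathcal Z$. We call the distribution $\pi$ of $S$ the *compliance law*. A *latent law* $Q$ of $(S,Y(0),Y(1))$ generates the observed laws $P=(P_z)$ of $(Y,T)$ given $Z=z$ through
$$
P_z(Y\in\cdot\,,T=1)=Q(Y(1)\in\cdot\,,z\in S),\qquad P_z(Y\in\cdot\,,T=0)=Q(Y(0)\in\cdot\,,z\notin S).
$$
The ATE is $\tau=\mathbb E[Y(1)-Y(0)]$.

**Assumption 4 (Cross-World Restriction).** $\pi\in\Pi$, where $\Pi$ is a closed set of compliance laws.

Let $\Pi_\lambda$ consist of the members of $\Pi$ with first stage $\lambda$. Let $\Theta(P,\Pi)$ be the set of values of $\tau$ over latent laws that generate $P$ and satisfy Assumption 4. This set is compact. When it is nonempty, we call $P$ *compatible* with $\Pi$ and write $U_\tau(P,\Pi)$ for its maximum. We write $\Theta(P)$ and $U_\tau(P)$ when no restriction is imposed.

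Following Bai et al. (2026a,b), we separate tightening the bounds from being refuted. The restriction $\Pi$ is **informative at $\lambda$** if
$$
\emptyset\neq\Theta(P,\Pi)\neq\Theta(P)\quad\text{for some }P\text{ with first stage }\lambda,
$$
and **uninformative at $\lambda$** otherwise.

A compliance law satisfies *generalized monotonicity* (GM) if there are arms $z^-$ and $z^+$ such that
$$
T(z^-)\le T(z)\le T(z^+)\quad\text{almost surely, for all }z.
$$
This is the condition of Bai et al. (2026a) for a binary treatment. It depends only on the support of $\pi$. Accordingly, we call a family of strata GM if some $z^+$ lies in each of its nonempty members and some $z^-$ lies in none of its members other than $\mathcal Z$.

## 3. Identifying Power of Cross-World Restrictions

### 3.1. Characterization for the ATE

Two arms are *tied* under $\pi$ if $T(z)=T(z')$ almost surely. Let $k(\pi)$ be the number of classes of tied arms. The unions of these classes form the algebra of sets generated by the support of $\pi$, which we denote by $\mathcal A(\pi)$. Define
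$$
\mathcal F(\pi)=\{\pi':\ \pi'\text{ is supported on }\mathcal A(\pi)\text{ and has the same first stage as }\pi\}.
$$
Thus $\mathcal F(\pi)$ is the unrestricted model after tied arms are merged. When $k(\pi)=2$, its members are indexed by the correlation $\rho(\pi')$ between the potential treatments in the two classes.

**Theorem 1 (Restrictions without Identifying Power).** Suppose that $\mathcal Y$ has at least $2^K+2$ elements. Then $\Pi$ is uninformative at $\lambda$ if and only if every $\pi\in\Pi_\lambda$ satisfies at least one of the following conditions:

(i) $\pi$ satisfies GM;

(ii) $k(\pi)=2$, and $\Pi$ contains every $\pi'\in\mathcal F(\pi)$ with $\rho(\pi')\ge\rho(\pi)$;

(iii) $\Pi$ contains all of $\mathcal F(\pi)$.

If some $\pi\in\Pi_\lambda$ satisfies none of them, then $U_\tau(P,\Pi)<U_\tau(P)$ for some finitely supported $P$ that has first stage $\lambda$ and is compatible with $\Pi$. Sufficiency holds for every $\mathcal Y$.

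Condition (i) is the case of Bai et al. (2026a). For a binary outcome, condition (ii) is the case covered by Corollary 1 of Tian et al. (2026). Arms with different uptake rates cannot be tied, so the theorem has the following immediate consequence.

**Corollary 1.** Suppose that $K\ge3$, the $\lambda_z$ are distinct, and $|\mathcal Y|\ge2^K+2$. Then $\Pi$ is uninformative at $\lambda$ if and only if either every law in $\Pi_\lambda$ satisfies GM or $\Pi$ contains every law with first stage $\lambda$.

Hence, once a model admits a single law that violates GM, it cannot exclude any law with the same first stage without acquiring identifying power.

**Remark 1 (Persistence of the improvement).** Suppose that $U_\tau(P,\Pi)<U_\tau(P)$ and that $P$ has outcomes in a finite set $\mathcal Y_0\supseteq\{0,1\}$. The strict inequality then holds for all nearby observed laws on $\mathcal Y_0$ that are compatible with $\Pi$. Indeed, $U_\tau(\cdot,\Pi)$ is upper semicontinuous by compactness. Potential outcomes that are never observed can be set to $0$ or $1$ at the optimum, so $U_\tau(\cdot)$ is the value of a finite linear program and is continuous on its domain.

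**Remark 2 (Number of outcome values).** The requirement on $|\mathcal Y|$ is optimal up to a factor of order $K$. Suppose that $|\mathcal Y|=M$ with $2MK+1<2^K$, and let $\Pi$ consist of the laws that charge at most $2MK+1$ strata. Fixing $P$ and $\tau$ imposes $2MK+1$ linear equations on the latent probabilities. A basic feasible solution has its compliance law in $\Pi$, so $\Pi$ is uninformative. Yet $\Pi$ excludes the law with independent $T(z)$. It also contains laws that violate GM: take the monotone law, which charges at most $K+1$ strata, and move a little mass from $\emptyset$ and $\mathcal Z$ to two nonempty complementary strata. Corollary 1 therefore fails for such $M$.

### 3.2. Breakdown of the Correlation Ordering

Let $d(\pi,\pi')=\sum_A(\pi(A)-\pi'(A))_+$ be the total variation distance.

**Theorem 2 (Every Compliance Law Is a Worst Case).** Suppose that $|\mathcal Y|\ge2^K+2$. Let $\mathcal A$ be an algebra of subsets of $\mathcal Z$ with at least three atoms, such as the family of all subsets when $K\ge3$. For every $\pi$ supported on $\mathcal A$, there is a finitely supported observed law $P_\pi$ with the following properties.

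(a) Every latent law that generates $P_\pi$ and attains $U_\tau(P_\pi)$ has compliance law $\pi$.

(b) $P_\pi$ is compatible with every $\pi'$ on $\mathcal A$ that has the same first stage and satisfies $d(\pi,\pi')\le\min_{A\in\mathcal A}\pi'(A)$.

(c) If $\mathcal Y=[0,1]$, then $P_\pi$ can be chosen so that every compatible $\pi'$ satisfies
$$
U_\tau(P_\pi,\{\pi'\})\le U_\tau(P_\pi)-d(\pi,\pi')/K .
$$

Consider two distinct, nearby laws $\pi$ and $\pi'$ with full support and a common first stage. Both are compatible with $P_\pi$ and with $P_{\pi'}$, and these two data sets rank their upper bounds in opposite orders. When $K\ge3$, no index of dependence can therefore order the identified sets as $\rho$ does for $K=2$.

The reason for the threshold is as follows. The upper bound makes each low value of $Y(1)$ as rare as the data allow. Suppose that such a value is observed with frequency $c$ in the arms of a set $A$ and never elsewhere. Its probability is at least $c$, with equality only if everyone with that value belongs to stratum $A$. When $|A|\ge2$, the data do not force this, but the worst case favors it. High values of $Y(0)$ play the same role for strata with $|A^c|\ge2$. With two arms, only always-takers and never-takers can be favored in this way, and both shares increase with $\rho$. With three or more arms, every stratum can be.

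Theorem 2 yields the necessity part of Theorem 1 for models that contain a law of full support. The remaining step is combinatorial. We show that in an uninformative model, the support of any law that violates GM extends to an algebra.

### 3.3. Restrictions on the Set of Strata

For a family $R$ of strata, let $\Pi_R$ consist of all laws supported on $R$. Assumption 3 can hold under $\Pi_R$ exactly when $\bigcap R=\emptyset$ and $\bigcup R=\mathcal Z$.

**Theorem 3 (Ruling Out Strata).** Let $\bigcap R=\emptyset$ and $\bigcup R=\mathcal Z$. Suppose that $|\mathcal Y|\ge3$, or that the outcome is binary and the indicator vectors of the members of $R$ span $\mathbb R^K$. Then $\Pi_R$ is uninformative at every $\lambda\in(0,1)^K$ if and only if $R$ is GM or $R$ is an algebra.

An algebra only declares certain arms to be duplicates. The spanning condition says that $R$ imposes no homogeneous linear equation on the first stage.

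The dichotomy in Corollary 1 also extends to designs with a pure control arm, under a nondegeneracy condition.

**Proposition 1 (Arms without Access to Treatment).** Suppose that $0<\lambda_z<1$ on a proper subset $W$ of $\mathcal Z$ with $|W|\ge3$, that $\lambda_z=0$ elsewhere, and that $|\mathcal Y|\ge2^K+2$. Suppose that $\Pi_\lambda$ contains a law that violates GM and has a nonsingular correlation matrix $(\rho_{zz'})_{z,z'\in W}$. Then $\Pi$ is uninformative at $\lambda$ if and only if it contains every law with first stage $\lambda$.

### 3.4. The Joint Distribution of the Potential Outcomes

We now replace $\tau$ by the law of $(Y(0),Y(1))$ in the definition of an informative restriction.

**Theorem 4 (Joint Distribution).** Suppose that $|\mathcal Y|\ge2^K+2$. Then $\Pi$ is uninformative at $\lambda$ for the law of $(Y(0),Y(1))$ if and only if $\mathcal F(\pi)\subseteq\Pi$ for every $\pi\in\Pi_\lambda$.

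Kamat's (2019) finding for monotonicity thus holds for every restriction that excludes something after tied arms are merged. Table 1 collects the conclusions.

**Table 1. Summary of the characterization**

| Restriction | ATE, $K=2$ | ATE, $K\ge3$ | Joint distribution |
|---|---|---|---|
| Implies GM | Uninformative | Uninformative | Informative |
| Lower bounds on correlations that do not imply GM | Uninformative | Informative | Informative |
| Any other | Informative | Informative | Informative |

*Notes:* The $\lambda_z$ are distinct and $|\mathcal Y|\ge2^K+2$. The restriction admits some, but not all, laws with first stage $\lambda$.

## 4. Applications

**Example 1 (A nonnegative correlation identifies the sign).** Consider a hypothetical three-arm trial with a binary outcome and the following probabilities $p_{yt|z}=\Pr(Y=y,T=t\mid Z=z)$.

| Arm $z$ | $p_{11\mid z}$ | $p_{01\mid z}$ | $p_{10\mid z}$ | $p_{00\mid z}$ |
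|---|---|---|---|---|
| 1 | 0.3 | 0 | 0.4 | 0.3 |
| 2 | 0.3 | 0.4 | 0 | 0.3 |
| 3 | 0.3 | 0.3 | 0.4 | 0 |

Writing latent types as $(S;Y(0),Y(1))$, both of the following laws generate these data:
$$
\begin{aligned}
Q_a&=0.4\,(\{2\};1,0)+0.3\,(\{3\};0,0)+0.3\,(\{1,2,3\};0,1),\\
Q_b&=0.1\,(\{2\};1,0)+0.3\,(\{2\};1,1)+0.3\,(\{2,3\};0,0)+0.3\,(\{1,3\};0,1).
\end{aligned}
$$
Their ATEs are $-0.1$ and $0.2$. Setting $Y(0)=1$ for the always-takers in $Q_a$ gives $-0.4$. The table implies $0.3\le\mathbb E Y(1)\le0.6$ and $0.4\le\mathbb E Y(0)\le0.7$, so $\Theta(P)=[-0.4,0.2]$.

Let $\pi_d=\Pr(T(1)=1,T(2)=0)=0.09-0.21\rho_{12}$. Since $p_{00|3}=0$, we have $\Pr(Y(0)=0,Y(1)=1)\le p_{11|3}=0.3$. Since $p_{10|2}=0$ and $p_{11|1}=p_{11|2}$,
$$
\begin{aligned}
\Pr(Y(0)=1,Y(1)=0)&\ge p_{10|1}-\Pr(Y(1)=1,T(1)=0,T(2)=1)\\
&=0.4-\Pr(Y(1)=1,T(1)=1,T(2)=0)\ \ge\ 0.4-\pi_d .
\end{aligned}
$$
Hence $\tau\le\pi_d-0.1$, and mixtures of $Q_a$ and $Q_b$ attain this bound. For $\rho_l\in[-1,3/7]$, the sharp identified set under $\rho_{12}\ge\rho_l$ is therefore
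$$
[-0.4,\ -0.01-0.21\rho_l].
$$
Assuming only $\rho_{12}\ge0$ shows that the ATE is negative. Ruling out defiers between arms 1 and 2 halves the width of the bounds. Neither assumption would have any effect if arm 3 were discarded.

**Example 2 (Caps on defiers).** Let $K\ge3$, $\lambda_1<\dots<\lambda_K$ and $\mathcal Y=[0,1]$. Assume that $\Pr(T(z)>T(z'))\le\eta$ for all $z<z'$, which bounds each $\rho_{zz'}$ from below. For $\eta=0$ this is monotonicity and is uninformative. For $\eta>0$ it admits the perturbation of the monotone law used in Remark 2, which violates GM. By Corollary 1, every positive cap that excludes any law is informative.

**Example 3 (Average monotonicity).** In the same setting, the condition of Frandsen et al. (2023) requires $\sum_{z\in S}\Pr(Z=z)(\lambda_z-\bar\lambda)\ge0$, where $\bar\lambda=\Pr(T=1)$. It admits the monotone law and excludes the stratum $\{1\}$.

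Starting from the monotone law, if $\lambda_2\ge\bar\lambda$, move a little mass from $\emptyset$ and $\{2,\dots,K\}$ to $\{2\}$ and $\{3,\dots,K\}$. Otherwise, move it from $\mathcal Z$ and $\{3,\dots,K\}$ to $\mathcal Z\setminus\{2\}$ and $\{2,\dots,K\}$. The new law has the same first stage, satisfies average monotonicity and violates GM. Average monotonicity is therefore informative at every such first stage.

In Examples 2 and 3, the gain can occur only for data that refute monotonicity. These are the data for which the relaxations are needed.

**Example 4 (Partially ordered arms).** Fix a partial order on the arms and assume that $T(z)\le T(z')$ whenever $z\preceq z'$. Such orders underlie partial and vector monotonicity (Mogstad et al., 2021; Goff, 2024). The admissible strata are the upper sets, whose indicators span $\mathbb R^K$. This family is GM exactly when the order has a greatest and a least element. It is an algebra exactly when no two arms are comparable. By Theorem 3, every other order is informative at some first stage, even for a binary outcome. The simplest case is a control arm with two encouragements that are not ranked against each other.

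## 5. Conclusion

We have characterized the compliance assumptions that cannot tighten the ATE bounds for a binary treatment. Generalized monotonicity and the two-arm correlation ordering of Tian et al. (2026) account for all nontrivial cases. In multi-arm designs, the irrelevance of monotonicity for the ATE does not carry over to relaxations that admit violations of GM.

The results say when an assumption helps for some compatible data. The gain in a particular study must still be computed, and it may be zero. We have not classified restrictions for multivalued treatments, or the designs outside Assumption 3 that Proposition 1 does not cover.

## References

Bai, Y., Huang, S., Moon, S., Shaikh, A. M., and Vytlacil, E. J. (2026a). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Bai, Y., Shaikh, A. M., and Vytlacil, E. J. (2026b). Quantifying identifying power on a common domain. arXiv:2612.35819.

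Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92, 1171–1176.

Frandsen, B., Lefgren, L., and Leslie, E. (2023). Judging judge fixed effects. *American Economic Review*, 113, 253–277.

Goff, L. (2024). A vector monotonicity assumption for multiple instruments. arXiv:2009.00553.

Heckman, J. J. and Vytlacil, E. J. (2001). Instrumental variables, selection models, and tight bounds on the average treatment effect. In *Econometric Evaluation of Labour Market Policies*, 1–15.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62, 467–475.

Kamat, V. (2019). On the identifying content of instrument monotonicity. arXiv:1807.01661.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics*, 225, 231–253.

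Kolesár, M., Montiel Olea, J. L., and Roth, J. (2026). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*, 80, 319–323.

Miranda, R. E. (2026). On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464.

Mogstad, M., Torgovitsky, A., and Walters, C. R. (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review*, 111, 3663–3698.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. Preprint.

Richardson, T. S. and Robins, J. M. (2010). Analysis of the binary instrumental variable model. In *Heuristics, Probability and Causality: A Tribute to Judea Pearl*, Chapter 25.

Richardson, T. S. and Robins, J. M. (2014). ACE bounds; SEMs with equilibrium conditions. *Statistical Science*, 29, 363–366.

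Song, Y., Guo, F. R., Chan, K. C. G., and Richardson, T. S. (2024). The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510.

Tian, Z., Liu, L., Liu, Y., and Wu, P. (2026). Partial identification under imperfect compliance via cross-world correlation restriction. arXiv:2611.32615.

# Supplementary Material

Sections S1–S3 do not use Assumption 3.

## S1. Configurations and the Upper Bound

Write $[A]$ for the unit mass at the stratum $A$, and $\mathbf 1_A\in\mathbb R^K$ for its indicator vector. For a nonnegative measure $x$ on strata with total mass $|x|$, define
$$
\varphi(x)=\sum_Ax(A)\mathbf 1_A,\qquad \psi(x)=\sum_Ax(A)\mathbf 1_{A^c}.
$$
These vectors record the treated and the untreated mass in each arm. We write $\max v$ for the largest coordinate of a vector $v$, and call an arm that attains it a *maximizer* of $v$.

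A **configuration** is a list $C=(\sigma;\,x_1,\dots,x_m;\,w_1,\dots,w_n)$ of nonnegative measures with $\sum_i x_i\le\sigma$ and $\sum_j w_j\le\sigma$. We call the $x_i$ *treated groups* and the $w_j$ *control groups*. Either list may be empty. Two configurations are **equivalent** if they have the same $m$, $n$, $|\sigma|$, $\varphi(\sigma)$, $\varphi(x_i)$ and $\psi(w_j)$.

We always have $|x_i|\ge\max\varphi(x_i)$ and $|w_j|\ge\max\psi(w_j)$. A configuration is **tight** if all of these are equalities. A **tight version** of $C$ is a tight configuration equivalent to $C$.

Complementing every stratum and exchanging treated with control groups preserves these notions. We call this the *mirror symmetry*. We use two elementary facts and their mirror images.

**(F1)** If $|x|=\max\varphi(x)$, then every stratum charged by $x$ contains every maximizer of $\varphi(x)$. In particular, $x(\emptyset)=0$. If in addition $\varphi(x)=c\mathbf 1_A$ with $A\ne\emptyset$, then $x=c[A]$.

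**(F2)** Every $v\in\mathbb R_+^K$ equals $\varphi(v^\circ)$ for the measure $v^\circ=\int_0^{\max v}[\{z:v_z>s\}]\,ds$, which has mass $\max v$.

A configuration with $|\sigma|=1$ defines a latent law as follows. Choose distinct $a_1,\dots,a_m\in\mathcal Y\setminus\{1\}$ and distinct $b_1,\dots,b_n\in\mathcal Y\setminus\{0\}$. Under $Q_C$, let $S\sim\sigma$ and
$$
Q_C(S=A,Y(1)=a_i)=x_i(A),\qquad Q_C(S=A,Y(0)=b_j)=w_j(A).\tag{S1}
$$
Outside these events, set $Y(1)=1$ and $Y(0)=0$, respectively. Take the two outcomes to be independent given $S$. Equivalent configurations generate the same observed law, which we denote by $P_C$.

The next lemma is the envelope bound (Manski, 1990; Kitagawa, 2021) together with its equality case.

**Lemma S1.** Suppose that $|\sigma|=1$ and $C$ has a tight version. Let $Q$ generate $P_C$. Define $C'=(\sigma';x_i';w_j')$ by letting $\sigma'$ be the compliance law of $Q$ and reading the groups from $Q$ as in (S1). Then $C'$ is equivalent to $C$, and
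$$
U_\tau(P_C)-\tau(Q)\ \ge\ \sum_i(1-a_i)\{|x_i'|-\max\varphi(x_i)\}+\sum_jb_j\{|w_j'|-\max\psi(w_j)\}.\tag{S2}
$$
In particular, $C'$ is tight if $Q$ attains $U_\tau(P_C)$.

*Proof.* The vectors $\varphi(\sigma')$, $\varphi(x_i')$ and $\psi(w_j')$ consist of observed probabilities, which gives equivalence. Since outcomes lie in $[0,1]$,
$$
\tau(Q)\le1-\sum_i(1-a_i)|x_i'|-\sum_jb_j|w_j'|.
$$
A tight version of $C$ generates $P_C$ and has ATE equal to $1-\sum_i(1-a_i)\max\varphi(x_i)-\sum_jb_j\max\psi(w_j)$. Subtracting gives (S2). All its weights are positive and all its terms are nonnegative. ∎

**Lemma S2 (Substitution).** Let $|\mathcal Y|\ge2^K+2$, let $\Pi$ be uninformative at $\lambda$, and let $\pi\in\Pi_\lambda$. Suppose that $C$ has $m,n\le2$, satisfies $\sigma\le\pi$, and has a tight version. Then $C$ has a tight version $C'$ with $\pi-\sigma+\sigma'\in\Pi_\lambda$.

*Proof.* Put $\nu=\pi-\sigma$. Enlarge $C$ to a configuration $C^+$ with total measure $\pi$ by adding a treated group $\nu(A)[A]$ for each $A\ne\emptyset$ and a control group $\nu(A)[A]$ for each $A\ne\mathcal Z$. There are at most $2^K+1$ groups of each kind, so $P_{C^+}$ is defined. Enlarging a tight version of $C$ in the same way gives a tight version of $C^+$.

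The law $P_{C^+}$ has first stage $\lambda$ and is compatible with $\Pi$. Its unrestricted upper bound is therefore attained with some compliance law $\pi'\in\Pi_\lambda$. By Lemma S1, $\pi'$ is the total measure of a tight version of $C^+$. By (F1), the added groups are unchanged in that version.

Let $x_i'$ and $w_j'$ be its other groups, and put $\sigma'=\pi'-\nu$. Then $\sigma'(A)\ge\sum_ix_i'(A)$ for $A\ne\emptyset$, and $\sigma'(A)\ge\sum_jw_j'(A)$ for $A\ne\mathcal Z$. In particular, $\sigma'\ge0$. Since $x_i'(\emptyset)=w_j'(\mathcal Z)=0$, both inequalities hold for all $A$. Thus $(\sigma';x_i';w_j')$ is the required tight version. ∎

## S2. Stable Families of Strata

For $r\in\{1,2\}$, call a nonempty family $R$ **$r$-stable** if the following holds: whenever a configuration supported on $R$ with $m,n\le r$ has a tight version, it has a tight version supported on $R$. A 2-stable family is 1-stable, and the mirror symmetry preserves both properties.

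**Lemma S3.** Let $R$ be 1-stable, and let $x$ and $y$ be measures on $R$.

(a) If $\varphi(x)=\mathbf 1_A$ with $A\neq\emptyset$, then $A\in R$.

(b) If $\bigcap R=\emptyset$, then $\emptyset\in R$.

(c) Suppose that $x(A)>0$, that $A$ omits a maximizer of $\varphi(x)$, and that $\varphi(y)\ge\mathbf 1_A$. Then $\varphi(y)-\mathbf 1_A=\varphi(y')$ for some measure $y'$ on $R$.

*Proof.* Consider the configuration with total measure $x$, the single treated group $x$, and no control groups. By (F2), it has a tight version: take the treated group $\varphi(x)^\circ$ and put the remaining mass on $\emptyset$. In case (a), every tight version has treated group $[A]$, so $A\in R$.

For (b), apply this construction to $x=\sum_{A\in R}[A]$, for which $\max\varphi(x)<|x|$. In every tight version, $\sigma'-x'$ has positive mass and $\varphi(\sigma'-x')=0$. Hence $\sigma'(\emptyset)>0$.

For (c), rescale $x$ so that $x(A)\ge1$. Then $\max\varphi(x)\le|x|-1$. The configuration $(x+y;\,x;\,[A])$ has a tight version with treated group $\varphi(x)^\circ$, control group $[A]$, and total measure
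$$
\varphi(x)^\circ+[A]+(\varphi(y)-\mathbf 1_A)^\circ+c[\emptyset].
$$
Here $c$ matches the total mass. It is nonnegative because the first three terms have mass at most $|x|+|y|$.

Now take a tight version $(\sigma';x';w')$ supported on $R$. By (F1), $w'=[A]$ and $x'(A)=0$. Hence $y'=\sigma'-x'-[A]$ is nonnegative, and $\varphi(y')=\varphi(y)-\mathbf 1_A$. ∎

**Lemma S4.** If $R$ is 2-stable, $\bigcap R=\emptyset$, $\bigcup R=\mathcal Z$, and $R$ is not GM, then $R$ is an algebra.

*Proof.* By the mirror symmetry, we may assume that the nonempty members of $R$ have no common element. Lemma S3(b) and its mirror image give $\emptyset,\mathcal Z\in R$. By Lemma S3(a), $R$ is closed under disjoint unions. By its mirror image, $R$ contains the intersection of any two members whose union is $\mathcal Z$.

*Step 1: some complements belong to $R$.* Lemma S3(c) with $y=[\mathcal Z]$, followed by Lemma S3(a), gives the following rule. If a measure $x$ on $R$ charges $A$, and $A$ omits a maximizer of $\varphi(x)$, then $A^c\in R$.

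Take $x=\sum_{A\in R}[A]$. Every arm is omitted by some nonempty member, so $R$ contains a pair of nonempty complementary sets. Next take $x=[D]+[E]$, where $D$ and $E$ are disjoint members and $E\ne\emptyset$. The rule gives $D^c\in R$.

*Step 2: if $A$ and $B=A^c$ are nonempty members and $D\in R$, then $D\cap A\in R$.* This is immediate if $D\cap A\in\{\emptyset,A\}$ or $D\cap B=\emptyset$. If $B\subseteq D$, it holds because $D\cup A=\mathcal Z$. We may therefore assume that $D$, $A\setminus D$ and $B\setminus D$ are nonempty. Consider
$$
\sigma=2[D]+[A]+[B],\quad x=[D]+[A]+[B],\quad w_1=[D]+[A],\quad w_2=[D]+[B].
$$
Here $\varphi(x)=\mathbf 1_{\mathcal Z}+\mathbf 1_D$ and $\max\varphi(x)=\max\psi(w_1)=\max\psi(w_2)=2$. One tight version is
$$
x'=[D\cup A]+[D\cup B],\quad w_1'=[D\cup A]+[D\cap A],\quad w_2'=[D\cup B]+[D\cap B],\quad\sigma'=w_1'+w_2'.
$$

Now let $(\sigma';x';w_1',w_2')$ be any tight version supported on $R$. Each group has mass 2 and $|\sigma'|=4$, so $\sigma'=w_1'+w_2'$. Moreover, $\varphi(w_1')=\mathbf 1_D+\mathbf 1_A$ and $\varphi(w_2')=\mathbf 1_D+\mathbf 1_B$. Thus $w_1'$ charges only subsets of $D\cup A$, and $w_2'$ charges only subsets of $D\cup B$.

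By (F1), all strata of $x'$ contain $D$. Fix $b\in B\setminus D$. One unit of the mass of $x'$ lies on strata containing $b$. These strata are subsets of $D\cup B$, so they miss $A\setminus D$. Since $\varphi(x')=1$ on $A\setminus D$, the other unit lies on strata containing $D\cup A$, and hence on $D\cup A$ itself.

As $w_2'$ cannot charge this stratum, $w_1'\ge[D\cup A]$. The difference has mass 1 and $\varphi$-value $\mathbf 1_{D\cap A}$, so it equals $[D\cap A]$. Therefore $D\cap A\in R$.

*Step 3: conclusion.* Fix a complementary pair $A,B$ from Step 1, and let $D\in R$. By Step 2, $D\cap A\in R$. This set is disjoint from $B$, so its complement belongs to $R$ by Step 1. Intersecting that complement with $A$ gives $A\setminus D\in R$. Likewise $B\setminus D\in R$, and their disjoint union $D^c$ belongs to $R$. Thus $R$ is closed under complements. Step 2 now shows that it is closed under intersections. ∎

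**Lemma S5.** Let $R$ be 1-stable and $W=\bigcup R$. Suppose that the nonempty members of $R$ have no common element and that their indicators span $\mathbb R^W$. Then $R$ contains every subset of $W$.

*Proof.* The cone $\mathcal C\subseteq\mathbb R^W_+$ generated by the indicators has nonempty interior. Suppose that each interior point had a unique maximizer. By connectedness it would be the same arm throughout, and by continuity this arm would belong to every nonempty member. Hence some interior point $v$ has two maximizers $a\ne b$. Since $v$ is interior, $v=\varphi(x)$ for a measure $x$ that charges every member of $R$.

Let $\mathcal E$ consist of the members that omit $a$ or $b$, and let $V$ be the span of their indicators. By Lemma S3(c) and scaling, subtracting a positive multiple of $\mathbf 1_A$, with $A\in\mathcal E$, from a point of $\mathcal C$ leaves a point of $\mathcal C$ whenever the result is nonnegative. Performing all additions before the subtractions gives
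$$
(\mathcal C+V)\cap\mathbb R_+^W=\mathcal C.\tag{S3}
$$

For $c\in\mathbb R_+^W$ and $z\in\{a,b\}$, define
$$
N_z(c)=\min\{e_z:\ e\ge0,\ e-c\in V\}.
$$
This function is positively homogeneous, and $N_z(c+h)\le N_z(c)$ whenever $h\ge0$ and $h_z=0$.

Let $c\in\mathcal C$. By (S3), every feasible $e$ equals $\varphi(y)$ for some $y$ on $R$. Deleting the strata in $\mathcal E$ from $y$ gives a feasible $e'\le e$ with $e_a'=e_b'=\max e'$. It follows that $N_a(c)=N_b(c)$, and that $c\in V$ if this value is zero.

Take $c$ in the interior of $\mathcal C$. For small $\varepsilon>0$, the point $c'=c+\varepsilon c_a\mathbf 1_{\{a\}}$ lies in $\mathcal C$, and
$$
(1+\varepsilon)N_a(c)=N_a((1+\varepsilon)c)\le N_a(c')=N_b(c')\le N_b(c)=N_a(c).
$$
Thus $N_a(c)=0$ and $c\in V$. Therefore $V=\mathbb R^W$, and (S3) gives $\mathcal C=\mathbb R^W_+$. Lemma S3(a) and (b) complete the proof. ∎

## S3. Proof of Theorem 2

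Call $A\in\mathcal A$ *large* if it contains at least two atoms, and *small* if $A^c$ is large. Since there are at least three atoms, every member is large or small, and possibly both.

Let $C$ have total measure $\pi$, a treated group $\pi(A)[A]$ for each large $A$, and a control group $\pi(A)[A]$ for each small $A$. This configuration is tight. Set $P_\pi=P_C$.

(a) By (F1), every tight version has the same groups. Its total measure is therefore at least $\pi$, and so equals $\pi$. Apply Lemma S1.

(b) With $E$ ranging over atoms, define for large and small $A$, respectively,
$$
\begin{aligned}
x_A'&=\min\{\pi(A),\pi'(A)\}[A]+(\pi(A)-\pi'(A))_+\sum_{E\subseteq A}[E],\\
w_A'&=\min\{\pi(A),\pi'(A)\}[A]+(\pi(A)-\pi'(A))_+\sum_{E\subseteq A^c}[E^c].
\end{aligned}
$$
Then $\varphi(x_A')=\pi(A)\mathbf 1_A$ and $\psi(w_A')=\pi(A)\mathbf 1_{A^c}$. Together, the treated groups put mass at most $\pi'(A)$ on each large $A$, and at most $d(\pi,\pi')\le\pi'(E)$ on each atom $E$. Hence $\sum_A x_A'\le\pi'$, and likewise $\sum_A w_A'\le\pi'$. This gives a configuration equivalent to $C$ with total measure $\pi'$.

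(c) Choose all $a_i\le1/K$ and all $b_j\ge1-1/K$. Let $Q$ generate $P_\pi$ and have compliance law $\pi'$. For large $A$, the corresponding treated group $x'$ in Lemma S1 has $\varphi(x')=\pi(A)\mathbf 1_A$. It therefore charges only subsets of $A$. Summing coordinates gives
$$
|A|\,\pi(A)\le(|A|-1)|x'|+x'(A).
$$
Since $x'(A)\le\pi'(A)$ and $|x'|\ge\pi(A)$,
$$
|x'|-\pi(A)\ge\frac{(\pi(A)-\pi'(A))_+}{K-1}.
$$
The mirror inequality holds for small $A$. Each weight in (S2) is at least $(K-1)/K$, which proves the claim. ∎

## S4. Proof of Theorem 1

**Necessity.** Let $\Pi$ be uninformative at $\lambda$, and let $\pi\in\Pi_\lambda$ violate GM. A chain of sets is GM, so $k(\pi)\ge2$.

Suppose that $k(\pi)=2$, with classes $A$ and $A^c$. The support is not a chain, so $\pi$ charges both. For $0<\varepsilon\le\min\{\pi(A),\pi(A^c)\}$, take the configuration whose total measure and single treated group both equal $\varepsilon([A]+[A^c])$. Its only tight version has total measure $\varepsilon([\mathcal Z]+[\emptyset])$. By Lemma S2,
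$$
\pi+\varepsilon([\mathcal Z]+[\emptyset]-[A]-[A^c])\in\Pi .
$$
These are exactly the members of $\mathcal F(\pi)$ with larger correlation, so (ii) holds.

Suppose that $k(\pi)\ge3$. Among the members of $\Pi_\lambda$ whose support contains that of $\pi$, choose $\tilde\pi$ with maximal support $R$.

The family $R$ is 2-stable. To see this, take a configuration on $R$ with $m,n\le2$ that has a tight version, and rescale it so that $\sigma\le\tilde\pi/2$. Lemma S2 gives a tight version with $\tilde\pi-\sigma+\sigma'\in\Pi_\lambda$. This law has support $R\cup\operatorname{supp}\sigma'$, so maximality forces $\operatorname{supp}\sigma'\subseteq R$.

Assumption 3 gives $\bigcap R=\emptyset$ and $\bigcup R=\mathcal Z$. Also, $R$ is not GM, because it contains the support of $\pi$. By Lemma S4, $R$ is an algebra. It contains $\mathcal A(\pi)$ and so has at least three atoms.

Let $\pi^*$ be any law with support $R$ and first stage $\lambda$. Along the segment from $\tilde\pi$ to $\pi^*$, every member of $R$ has probability at least some $c>0$. Choose points $\tilde\pi=\pi_0,\pi_1,\dots,\pi_N=\pi^*$ on the segment with $d(\pi_{i+1},\pi_i)\le c$.

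If $\pi_i\in\Pi$, then $P_{\pi_{i+1}}$ is compatible with $\Pi$ by Theorem 2(b). Its upper bound must then be attained within $\Pi$, and Theorem 2(a) gives $\pi_{i+1}\in\Pi$. By induction, $\pi^*\in\Pi$. Every $\pi'\in\mathcal F(\pi)$ is the limit of the laws $(1-\varepsilon)\pi'+\varepsilon\tilde\pi$, which have support $R$. Since $\Pi$ is closed, (iii) holds.

This argument, including Lemma S2, uses only that $U_\tau(P,\Pi)=U_\tau(P)$ for finitely supported compatible $P$ with first stage $\lambda$. Its contrapositive gives the assertion about the upper bound.

**Sufficiency.** Let $Q$ generate $P$ and have compliance law $\pi\in\Pi_\lambda$. Let $Q'$ be any latent law that generates $P$. It suffices to construct a latent law that generates $P$, has its compliance law in $\Pi$, and gives $Y(0)$ and $Y(1)$ the same marginal laws as $Q'$.

In case (i), we use the argument familiar from the work on monotonicity cited in Section 1. Under $Q$, the event $z^+\notin S$ means $S=\emptyset$, and $z^-\in S$ means $S=\mathcal Z$. Modify $Q$ by giving never-takers the $Q'$-law of $Y(1)$ conditional on $z^+\notin S$. Give always-takers the $Q'$-law of $Y(0)$ conditional on $z^-\in S$. These outcomes are never observed, so $P$ and $\pi$ are unchanged. The marginal laws now agree with those of $Q'$.

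In cases (ii) and (iii), arms tied under $\pi$ have the same observed law. Choose one arm from each class, and modify $Q'$ by copying its potential treatment to the other arms of that class. This preserves $P$ and the law of $(Y(0),Y(1))$. The new compliance law $\pi'$ lies in $\mathcal F(\pi)$. This settles case (iii), and also case (ii) when $\rho(\pi')\ge\rho(\pi)$.

It remains to treat case (ii) with $\rho(\pi')<\rho(\pi)$, so that $\pi'(\mathcal Z)<\pi(\mathcal Z)$ and $\pi'(\emptyset)<\pi(\emptyset)$. We use the standard parametrization of the two-arm model by the always-takers' outcome measure (see, e.g., Miranda, 2026).

Let $f$ and $g$ be the measures $P_z(Y\in\cdot\,,T=1)$ for $z$ in the classes $A$ and $A^c$. Let $q$ be the $Q'$-law of $Y(1)$. Suppose that a nonnegative measure $e$ satisfies
$$
e\le f,\qquad e\le g,\qquad e\ge f+g-q.\tag{S4}
$$
Assign the measures $e$, $f-e$, $g-e$ and $q-f-g+e$ to the strata $\mathcal Z$, $A$, $A^c$ and $\emptyset$. This defines a law of $(S,Y(1))$ that matches the treated observations and has marginal $q$.

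The measure $h'=Q'(Y(1)\in\cdot\,,S=\mathcal Z)$ satisfies (S4), and $h=Q(Y(1)\in\cdot\,,S=\mathcal Z)$ satisfies its first two inequalities. Hence $e_s=h'+s(h-h')_+$ satisfies (S4) for all $s\in[0,1]$. Its mass is $\pi'(\mathcal Z)$ at $s=0$ and at least $\pi(\mathcal Z)$ at $s=1$. Choose $s$ so that the mass is $\pi(\mathcal Z)$. Then $S$ has law $\pi$.

The mirror construction gives a law of $(S,Y(0))$ with $S\sim\pi$ that matches the untreated observations and has the required marginal. Join the two laws by making the outcomes independent given $S$. ∎

## S5. Remaining Proofs

**Proof of Theorem 3.** If $R$ is GM or an algebra, every law on $R$ satisfies (i) or (iii) of Theorem 1. The sufficiency part of that theorem holds for every $\mathcal Y$.

Conversely, let $r=\min\{2,|\mathcal Y|-1\}$, and suppose that $R$ is not $r$-stable. Some configuration $C$ on $R$ with $|\sigma|=1$ and $m,n\le r$ then has a tight version, but none on $R$. Lemma S1 gives $U_\tau(P_C,\Pi_R)<U_\tau(P_C)$.

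Mix $Q_C$ with a small multiple of the latent law that has $S$ uniform on $R$ and both outcomes equal to zero. The first stage then lies in $(0,1)^K$, and the strict inequality persists by Remark 1. Hence $R$ is $r$-stable whenever $\Pi_R$ is uninformative at every such first stage.

Suppose that $R$ is also not GM. If $r=2$, Lemma S4 applies. If $r=1$, Lemma S3(b) and its mirror image give $\emptyset,\mathcal Z\in R$, so the complements of the members also span $\mathbb R^K$. Lemma S5, applied to $R$ or to its mirror image, shows that $R$ contains all strata. ∎

**Proof of Proposition 1.** Sufficiency is immediate. For necessity, choose $\tilde\pi\in\Pi_\lambda$ with maximal support $R$ containing the support of the given law. As in Section S4, $R$ is 2-stable.

Any arm outside $W$ can serve as $z^-$. The failure of GM therefore means that the nonempty members of $R$ have no common element. Nonsingularity implies that their indicators span $\mathbb R^W$. By Lemma S5, $R$ consists of all subsets of $W$.

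Let $D,E,F,G\subseteq W$ satisfy $|D|\ge2$ and $\mathbf 1_D+\mathbf 1_G=\mathbf 1_E+\mathbf 1_F$. Split $D$ into nonempty parts $A$ and $B$. Consider the configuration with total measure $[A]+[B]+[E]+[F]$, treated group $[A]+[B]$, and control groups $[A]$ and $[B]$. By (F1), its unique tight version has total measure $[A]+[B]+[D]+[G]$.

By Lemma S2, any $\pi\in\Pi_\lambda$ with support $R$ therefore remains in $\Pi_\lambda$ after a step of size at most $\min_{H\in R}\pi(H)/4$ in the direction
$$
[D]+[G]-[E]-[F].\tag{S5}
$$

Let $\mathcal N$ be the space of signed measures on $R$ with zero total mass and zero $\varphi$-value. It is spanned by the measures $\mu(A,B)=[A\cup B]+[\emptyset]-[A]-[B]$, for disjoint nonempty $A$ and $B$. Indeed, subtracting multiples of these reduces any element of $\mathcal N$ to one supported on the singletons and $\emptyset$, and such an element is zero.

Each $\mu(A,B)$ has the form (S5). So does $-\mu(A,B)$, unless $A=\{a\}$ and $B=\{b\}$. In that case, take a third arm $c\in W$ and write, with braces omitted,
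$$
-\mu(A,B)=\big([ac]+[b]-[abc]-[\emptyset]\big)+\big([abc]+[a]-[ab]-[ac]\big).
$$
Thus the directions (S5) generate $\mathcal N$ as a convex cone.

Let $\pi^*$ have support $R$ and first stage $\lambda$. Write $\pi^*-\tilde\pi$ as a nonnegative combination of these directions, and apply the combination in $N$ equal rounds. All steps have size $O(1/N)$, and all intermediate laws lie within $O(1/N)$ of the segment from $\tilde\pi$ to $\pi^*$. For large $N$ every step is therefore permitted, so $\pi^*\in\Pi$. Closedness gives the remaining laws. ∎

**Proof of Theorem 4.** The copying of tied arms in Section S4 preserves the joint outcome law, which proves sufficiency.

For necessity, we first show the following. If $\pi\in\Pi_\lambda$, $A\notin\{\emptyset,\mathcal Z\}$ and $\sigma=\varepsilon([\emptyset]+[\mathcal Z]+[A])\le\pi$, then
$$
\pi^*=\pi+\varepsilon([A]+[A^c]-[\emptyset]-[\mathcal Z])\in\Pi.\tag{S6}
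$$
Let $C=(\sigma;\varepsilon[A];\varepsilon[A])$, with outcome values $a_1$ and $b_1$. Put $\nu=\pi-\sigma$, and form $C^+$ as in Lemma S2.

Define a latent law $Q^*$ as follows. Individuals in $\nu$ receive the outcome values of the groups added for their stratum, with $Y(1)=1$ for never-takers and $Y(0)=0$ for always-takers. The remaining individuals have the types $(A;0,a_1)$, $(A;b_1,1)$ and $(A^c;0,1)$, each with mass $\varepsilon$. Then $Q^*$ generates $P_{C^+}$, has compliance law $\pi^*$, and determines a tight configuration.

Since $P_{C^+}$ is compatible with $\Pi$, some $Q$ with compliance law in $\Pi$ generates it and has the same joint outcome law as $Q^*$. Its groups have the same masses, so its configuration is also tight. By (F1), each outcome pair other than $(0,1)$ determines the same stratum under $Q$ as under $Q^*$. These pairs account for the measure $\nu+2\varepsilon[A]$. The remainder has mass $\varepsilon$ and $\varphi$-value $\varepsilon\mathbf 1_{A^c}$, so it equals $\varepsilon[A^c]$. This proves (S6).

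A restriction that is uninformative for the joint law is uninformative for $\tau$, so Theorem 1 applies. Under Assumption 3, every GM law charges both $\emptyset$ and $\mathcal Z$. Let $\pi\in\Pi_\lambda$.

If $k(\pi)=1$, then $\mathcal F(\pi)=\{\pi\}$.

If $k(\pi)\ge3$ and $\pi$ violates GM, Theorem 1 gives $\mathcal F(\pi)\subseteq\Pi$. If instead $\pi$ satisfies GM, apply (S6) with small $\varepsilon$. The resulting law has the same ties and violates GM, so the same conclusion follows.

If $k(\pi)=2$, let $\pi_0$ have the smallest correlation in the compact set $\Pi\cap\mathcal F(\pi)$. Like $\pi$, it charges at least one of the two classes as a stratum. By (S6), it cannot charge both $\emptyset$ and $\mathcal Z$. It therefore has the smallest correlation in all of $\mathcal F(\pi)$, and it violates GM. Theorem 1 applied to $\pi_0$ gives $\mathcal F(\pi)\subseteq\Pi$. ∎
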